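# Feature Importance Disparities Without Separability: The Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature that matters far more, or far less, in a protected subgroup than in the population can point to bias in a dataset. Chang, Fishman and Neel (2024) showed how to maximize this *feature importance disparity* (FID) with a cost-sensitive classification oracle, provided the importance notion is separable. For regression coefficients, which are not separable, they had only local search. We give a global guarantee for importance notions defined by a least-squares fit with $k$ parameters, condition number $\kappa$ and coefficient bound $R$. Our deterministic algorithm returns a mixture of at most $k+2$ subgroups that meets the size constraints and is within $\nu$ of optimal. For $k\ge2$ it makes $O(\kappa R/\nu)^{(k-1)/2}$ oracle calls, plus a logarithmic start-up cost, and every randomized algorithm needs $\Omega(\kappa R/\nu)^{(k-1)/2}$ calls. The same exponent holds for smooth strongly convex losses. Separable notions have $k=1$, where we recover the earlier guarantee with logarithmically many calls.

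## 1 Introduction

An analyst investigating bias in a dataset must decide where to look. Chang et al. (2024) propose looking at subgroups in which some feature has unusual importance. A class $\mathcal G$ of *rich subgroups*, defined by combinations of protected attributes, is too large to enumerate, so they access it through a cost-sensitive classification (CSC) oracle.

Their main result (their Theorem 4.1) concerns *separable* notions, for which the importance in a subgroup is a sum of pointwise scores. On $n$ points, $O(n^2B^2/\nu^2)$ oracle calls give a distribution over subgroups whose expected disparity is within $\nu$ of optimal. Its expected size misses the prescribed range by at most $(1+2\nu)/B$.

Separability excludes the most familiar measure of importance, the coefficient of a feature in a model fitted to the subgroup. Chang et al. study this notion as LIN-FID, observe that it is non-convex, and optimize it locally by gradient methods. When such a search finds nothing, the analyst cannot conclude that there is nothing to find. We therefore ask: *can a CSC oracle globally maximize the disparity in a fitted coefficient, and how many calls does this take?*

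### 1.1 Case Study: Two Communities

Let one community have rows $(X,y)=((1,0),1)$ and $((-1,1),0)$, and let a second have rows $((1,0),2)$ and $((1,1),0)$. If we weight the communities by $1-p$ and $p$, the first least-squares coefficient is
$$\frac{1+p}{1+4p(1-p)}.$$
The population value, at $p=1/2$, is $3/4$. The first community is a strict local maximum of the disparity, with value $1/4$. The second has disparity $5/4$. Our lower bound builds many such peaks and shows that one oracle call can inspect only one of them.

### 1.2 Results

Theorem 4.1 replaces separability by a least-squares condition that covers separable FID, its average version AVG-FID, and LIN-FID. Theorem 4.3 extends the guarantee to smooth losses such as regularized logistic regression. Theorem 5.1 shows that for all $k\ge2$ our bound is optimal jointly in $k$, $\kappa$ and $R/\nu$, up to the absolute constant in the base. The table omits an additive cost that is logarithmic in the slack of the size constraints.

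| Notion | Chang et al. | Calls in this paper |
|---|---|---|
| Separable | $O(n^2B^2/\nu^2)$ calls | $O(\log(nB/\nu))$ |
| LIN-FID, $k\ge2$ regressors | local search | $\Theta(\kappa R/\nu)^{(k-1)/2}$ |
| Smooth loss, $k\ge2$, other parameters fixed | not treated | $\Theta(\nu^{-(k-1)/2})$ |

## 2 Related Work

**Oracle-Efficient Optimization.** The reductions of Agarwal et al. (2018) and Kearns et al. (2018) underlie the algorithm of Chang et al. Narasimhan et al. (2022) handle convex and ratio-of-linear objectives under constraints, and give linearly convergent ellipsoid methods. A logarithmic rate for $k=1$ is within reach of those methods, and we do not claim it as a new phenomenon. Our contribution is the case $k\ge2$, where the objective is neither quasi-convex nor quasi-concave.

**Auditing Regressions.** Searching for subgroups with unusual slopes is a form of exceptional model mining (Duivesteijn et al., 2012). The closest global guarantees we know are those of Moitra and Rohatgi (2023); see also Freund and Hopkins (2023). They allow arbitrary weights in $[0,1]^n$ and approximate how much weight must be removed to zero a coefficient, which is a different measure of error. One of their algorithms solves a linear program at each point of a net of coefficient vectors. In our setting, a net of spacing $\nu$ on the other coefficients has on the order of $\nu^{-(k-1)}$ points. We need only the square root of that many calls.

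**Global Optimization.** Vavasis (1992) approximates indefinite quadratic programs by gridding only the non-convex directions. Pirani (2026) gives related half-dimension iteration bounds for differences of convex functions. We use the same principle, with a parametrization of the $k-1$ non-convex directions of a fitted coefficient. Its second-order error resembles that of orthogonal scores (Chernozhukov et al., 2018). Our subroutine is the shallow-cut rounding of Grötschel, Lovász and Schrijver (1988). Our lower bounds use the hiding sets of Kaibel and Weltge (2015), in the style of the oracle lower bound of Lee, Onn and Weismantel (2008).

## 3 Preliminaries

Fix a dataset $(X_i,y_i)_{i=1}^n$ and a feature of interest. A subgroup is a $[0,1]$-valued function of the protected attributes. We identify it with a vector $g\in[0,1]^n$, of size $|g|=\frac1n\sum_i g_i$. The class $\mathcal G$ is a compact set of such vectors. A *mixture* is an element of $\operatorname{conv}\mathcal G$, and is itself a subgroup with fractional membership. Norms are Euclidean, and we use exact real arithmetic.

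**Definition 3.1** (CSC Oracle). Given $c\in\mathbb R^n$, the oracle returns a minimizer of $\langle c,g\rangle$ over $\mathcal G$. Thus one call maximizes any affine function of $g$.

**Definition 3.2** (Feature Importance Disparity). If $F(g)$ is the importance of the feature in $g$, and $F_0$ its importance in the whole dataset, then $\mathrm{FID}(g)=|F(g)-F_0|$.

Given size bounds $-1\le\alpha_L\le\alpha_U\le2$, the feasible mixtures are
$$K=\{g\in\operatorname{conv}\mathcal G:\ \alpha_L\le|g|\le\alpha_U\}.$$
Two calls find a largest group $g^+$ and a smallest group $g^-$. We assume that the *margin*
$$\sigma=\min\{1,\ |g^+|-\alpha_L,\ \alpha_U-|g^-|\}$$
is positive. Any feasible range in $[0,1]$ has margin at least $1/B$ after it is widened by $1/B\le1$ on each side.

**Definition 3.3** (Least-Squares Notion). Let a symmetric matrix $A_g\in\mathbb R^{k\times k}$ and a vector $b_g\in\mathbb R^k$ be known affine functions of $g$. Put $\theta_g=A_g^{-1}b_g$ and $F(g)=(\theta_g)_1$. The notion is *$(\kappa,R)$-regular* if, for a known $L>0$,

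- $0\preceq A_g\preceq LI$ and $\|b_g\|\le LR$ for all $g\in\mathcal G$;
- $A_g\succeq(L/\kappa)I$ and $\|\theta_g\|\le R$ for all $g\in K$.

All three disparities of Chang et al. have this form. Below, $c_i\in[-1,1]$ are pointwise importance scores.

- **Separable FID.** Take $k=1$, $A_g=1$ and $b_g=\sum_i g_ic_i$. Then $\kappa=1$ and $R=n$.
- **AVG-FID.** Take $k=1$, $A_g=|g|$ and $b_g=\frac1n\sum_i g_ic_i$. If $\alpha_L>0$, then $\kappa=1/\alpha_L$ and $R=1$.
- **LIN-FID.** With $k$ regressors and ridge parameter $\gamma\ge0$, take $A_g=\gamma I+\frac1n\sum_i g_iX_iX_i^\top$ and $b_g=\frac1n\sum_i g_iy_iX_i$. If $\|X_i\|,|y_i|\le1$ and $0<\gamma\le1$, regularity holds automatically with $\kappa=2/\gamma$ and $R=\gamma^{-1/2}$.

**Definition 3.4** (Smooth Notion). Let $\mathcal L_g:\mathbb R^k\to\mathbb R$ be a known $C^3$ loss that is affine in $g$. Suppose that for known positive constants and all $g\in\mathcal G$,
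$$\mu I\preceq\nabla^2\mathcal L_g\preceq LI,\qquad \|\nabla^3\mathcal L_g\|_{\rm op}\le M,\qquad\|\nabla\mathcal L_g(0)\|\le\mu R.$$
Put $\theta_g=\arg\min\mathcal L_g$ and $F(g)=(\theta_g)_1$.

These bounds pass to mixtures and imply $\|\theta_g\|\le R$. Ridge-regularized logistic regression with bounded features is an example.

## 4 Optimizing Without Separability

Our goal is a mixture $\hat g$ satisfying
$$\hat g\in K,\qquad \mathrm{FID}(\hat g)\ \ge\ \max_{g\in K}\mathrm{FID}(g)-\nu.\tag{1}$$
In particular, no member of $\mathcal G$ in the size range then has disparity above $\mathrm{FID}(\hat g)+\nu$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $(\kappa,R)$-regular least-squares notion, every class $\mathcal G$ and every $0<\nu\le R$, a deterministic algorithm finds a mixture of at most $k+2$ members of $\mathcal G$ satisfying (1). Its number of oracle calls is at most*
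$$\Big(\frac{C\kappa R}{\nu}\Big)^{(k-1)/2}+Ck^4\log\frac{2\kappa R}{\nu\sigma}.$$

This contains the theorem of Chang et al.

**Corollary 4.2.** *Let $F$ be separable with scores in $[-1,1]$, let $B\ge1$ and $0<\nu\le n$, and let $g^*$ be the best member of $\mathcal G$ with size in $[\alpha_L,\alpha_U]\subseteq[0,1]$. Then $O(\log(2nB/\nu))$ calls give a distribution $p$ on at most three groups with $\mathbb E_{g\sim p}\mathrm{FID}(g)\ge\mathrm{FID}(g^*)-\nu$, whose expected size is within $1/B$ of the range.*

*Proof.* Widen the range by $1/B$ and apply Theorem 4.1. Separable FID is convex in $g$, so the mixing weights $p$ satisfy $\mathbb E_p\mathrm{FID}(g)\ge\mathrm{FID}(\hat g)$. ∎

**Theorem 4.3.** *For a smooth notion and $0<\nu\le R$, a deterministic algorithm finds a mixture of at most $k+2$ members of $\mathcal G$ satisfying (1) with*
$$O\Big(\nu^{-(k-1)/2}+\log\frac{2R}{\nu\sigma}\Big)$$
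*oracle calls. The implied constant depends only on $k,\mu,L,M,R$.*

The proofs are in Appendices B and C and rest on two ideas. The first is to test the normal equations against an *anchor* $a$, through
$$q_g(a,\theta)=\langle\theta-a,\ A_g\theta-b_g\rangle.$$
If $q_g(a,\theta)>0$ whenever $\theta_1\le t$, then $F(g)>t$. For a fixed anchor this sufficient condition is convex in $g$. It loses nothing when $a$ lies on the ray from $\theta_g$ in direction $A_g^{-1}e_1$, and its loss is quadratic in the displacement of $a$. Every such ray crosses the sphere of radius $2R$. A net on that $(k-1)$-dimensional sphere with spacing of order $\sqrt\nu$ therefore suffices.

Solving a separate convex program for each anchor would cost an extra logarithmic factor. The second idea is to refine the net and the accuracy together. Each cell of anchors inherits an ellipsoid from its parent, and a volume argument shows that $\mathrm{poly}(k)$ calls update it.

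As in Chang et al., the output is a mixture and the size constraint applies to its mean. For a non-separable notion, we fit one model with weights $\hat g$. Proposition 5.2 shows that asking for the best individual member of $\mathcal G$ instead would take exponentially many calls in $n$.

## 5 Lower Bounds

The following bounds hold for randomized algorithms that know the dataset, access $\mathcal G$ through arbitrary oracle queries, and succeed with probability at least $1/2$. In both, all groups are Boolean and have the same size, so the size constraints play no role. The proofs are in Appendix D.

**Theorem 5.1.** *Let $k\ge2$, $\kappa\ge9$ and $0<\nu\le R/4$. There is a dataset with $k$ regressors and $n=O(k\sqrt{\kappa R/\nu})$ points on which achieving (1) for LIN-FID with $\gamma=0$ requires at least*
$$\frac12\Big(\frac{\kappa R}{3000\,\nu}\Big)^{(k-1)/2}-1$$
*calls, in the worst case over classes for which the notion is $(\kappa,R)$-regular.*

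Since the dataset is small, this also rules out any bound polynomial in $n$, $k$, $\kappa$ and $R/\nu$.

**Proposition 5.2.** *For ridge LIN-FID with $k=2$, $\kappa=3$ and $R=1$, finding a distribution $p$ on $\mathcal G$ with $\mathbb E_{g\sim p}\mathrm{FID}(g)\ge\max_{\mathcal G}\mathrm{FID}-1/300$ requires $2^{\Omega(n)}$ calls in the worst case. In particular, so does finding a single such group.*

## 6 Discussion

The oracle that suffices for separable notions also suffices to audit fitted coefficients globally, at a cost governed by the number of fitted parameters. Auditing a slope with an intercept takes on the order of $\nu^{-1/2}$ calls. Each additional control variable multiplies the worst-case cost by about $\sqrt{\kappa R/\nu}$. It remains open whether particular classes, such as halfspaces, allow a smaller exponent.

## A Limitations

Our guarantees concern the given dataset and assume an exact oracle. We count oracle calls and have not run experiments. The remaining work consists of ellipsoid updates, logarithmically many explicit convex programs, and a final linear program. We do not claim optimality for $k=1$.

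## B Computing the Optimal Mixture

Assume $|F|\le1$ on $K$, and write $\mathrm{OPT}=\max_KF$. We first isolate what the algorithm needs from $F$.

**Definition B.1** (Anchor System). An anchor system with parameters $\kappa,W\ge1$ consists of $N$ *charts*. A chart is a known function $q_g(a,z)$, affine in $g$ and Lipschitz in $(a,z)\in[-2,2]^k\times[-1,1]^{k'}$. We require:

- **(A1)** In every chart and for every $g\in\mathcal G$, $|q_g|\le W$ and $q_g+\frac14\|a\|^2$ is jointly convex in $(a,z)$.
- **(A2)** In every chart, for every $g\in K$ and every $a$, some $z$ has $z_1\le F(g)$ and $q_g(a,z)\le0$.
- **(A3)** For every $g\in K$ there are a chart, a point $a_g$ with $\|a_g\|=2$, and $\tau\ge1/\kappa$ such that, for all $(a,z)$,
$$q_g(a,z)\ge\tau\,(F(g)-z_1)-\tfrac14\|a-a_g\|^2.$$

**Proposition B.2.** *Let $m=k+k'+1$ and $0<\varepsilon\le1$. Given an anchor system, Algorithm 1 finds $\hat g\in K$ with $F(\hat g)\ge\mathrm{OPT}-\varepsilon$ using*
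$$O\big(Nm^3\log(mW/\sigma)+Nm^4H\big)$$
*calls. Here $H=\log(2\kappa/\varepsilon)$ if $k=1$, and $H=(C_0\kappa/\varepsilon)^{(k-1)/2}$ if $k\ge2$, for an absolute constant $C_0$.*

### B.1 The Algorithm

**Cells.** A *level-$\ell$ cell* $Q$ is a closed dyadic subcube of $[-2,2]^k$ of side $4\cdot2^{-\ell}$ that meets the sphere $\|a\|=2$, together with a choice of chart. Its center is $a_Q$, and its parent in the same chart is $Q^\uparrow$. Its half-diagonal is $\rho_\ell=2\sqrt k\,2^{-\ell}$. Put $\Delta_\ell=2\kappa\rho_\ell^2$, so that $\Delta_{\ell-1}=4\Delta_\ell$.

**Dual sets.** In the chart of $Q$, define the Lagrangian
$$h_g(a,z,\lambda)=q_g(a,z)+\lambda|g|-\min(\lambda\alpha_L,\lambda\alpha_U).$$
It is affine in $g$, and $q_g\le h_g$ for $g\in K$. For $\mathcal P\subseteq\mathcal G$, let $S_{\mathcal P}(Q,t)$ be the set of $(a,z,\lambda)\in Q\times[-1,1]^{k'}\times\mathbb R$ satisfying
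$$z_1\le t,\qquad h_g(a,z,\lambda)+\tfrac14\|a-a_Q\|^2\le\rho_\ell^2\quad\text{for all }g\in\mathcal P.\tag{2}$$
By (A1), these constraints are convex. For $a\in Q$ we have $\frac14\|a-a_{Q^\uparrow}\|^2\le\rho_\ell^2$, and $2\rho_\ell^2\le\rho_{\ell-1}^2$. Hence
$$S_{\mathcal P}(Q,t)\subseteq S_{\mathcal P}(Q^\uparrow,t')\quad\text{whenever }t\le t'.\tag{3}$$

From now on $\mathcal P$ is the finite *pool* of all groups returned so far, including $g^\pm$. The set $K_{\mathcal P}=K\cap\operatorname{conv}\mathcal P$ is nonempty. A nondegenerate ellipsoid $E\subset\mathbb R^m$ *fits* $(Q,t)$ if
$$S_{\mathcal P}(Q,t)\subseteq E\quad\text{and}\quad \operatorname{vol}E\le(2m^{3/2})^m\operatorname{vol}S_{\mathcal G}(Q,t).$$
This property persists as the pool grows.

**Rounding.** We use the shallow-cut formula (Bland et al., 1981; Grötschel et al., 1988, §3.3). For $m\ge2$, the set $\{x\in\mathbb R^m:\|x\|\le1,\ x_1\le\frac1{2m}\}$ lies in an explicit ellipsoid whose volume, relative to the unit ball, is
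$$\frac{m+1/2}{m+1}\Big(\frac{m^2-1/4}{m^2-1}\Big)^{(m-1)/2}\le e^{-1/(8(m+1))}.\tag{4}$$

The procedure $\mathrm{Round}(Q,t)$ starts from an ellipsoid $E=\{o+Tx:\|x\|\le1\}$ containing $S_{\mathcal P}(Q,t)$. It tests whether the $2m$ points $o\pm Te_j/(2m)$ lie in $S_{\mathcal G}(Q,t)$. Each test takes at most one call, which maximizes $h_g$ over $\mathcal G$.

- If all the points pass, the procedure *succeeds* and returns $E$. Their convex hull contains a copy of $E$ scaled by $1/(2m^{3/2})$, so $E$ fits $(Q,t)$.
- Otherwise some test point violates a constraint of $S_{\mathcal P}(Q,t)$, for the updated pool. A subgradient of that constraint gives a halfspace that contains $S_{\mathcal P}(Q,t)$ and has the test point on its boundary. (If the subgradient is zero, the set is empty and any halfspace through the point works.) The procedure cuts $E$ using (4) and repeats.

With a budget of $J$ cuts, the procedure *fails* upon making its $J$th cut. Throughout, $E\supseteq S_{\mathcal P}(Q,t)$. We set $J=\lceil8m(m+1)\ln(40m^{3/2})\rceil$.

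> **Algorithm 1: Anchor Refinement**
>
> 1. Find $g^\pm$ and set $t_0=2\Delta_0$. For each level-0 cell, run $\mathrm{Round}(Q,t_0)$ with no budget, starting from the centered ball of radius $\sqrt m\,(W+4k)/\sigma$. Store the result.
> 2. For $\ell=1,2,\dots$:
>    - **(a)** For $i=0,1,\dots$, perform *trial $i$*: on every level-$\ell$ cell $Q$, run $\mathrm{Round}(Q,t_{\ell-1}-i\Delta_\ell)$ with budget $J$, starting from the ellipsoid stored at $Q^\uparrow$. Stop at the first trial $i^*$ in which some run fails.
>    - **(b)** Extract a mixture $\hat g_\ell$ from the failed run by Lemma B.6.
>    - **(c)** Set $t_\ell=t_{\ell-1}-(i^*-3)\Delta_\ell$, and store the ellipsoids of trial $i^*-3$.
>    - **(d)** If $4\Delta_\ell\le\varepsilon$, return $\hat g_\ell$.

The starting ellipsoids in step 2(a) are valid by (3).

### B.2 Analysis

**Lemma B.3.** *If $S_{\mathcal G}(Q,t)$ is nonempty for every level-$\ell$ cell, then $\mathrm{OPT}\le t+\Delta_\ell$.*

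*Proof.* Given $g\in K$, take a cell $Q\ni a_g$ in the chart given by (A3), and a point $(a,z,\lambda)\in S_{\mathcal G}(Q,t)$. Averaging (2) gives $q_g\le h_g\le\rho_\ell^2$ at this point. Since $\|a-a_g\|\le2\rho_\ell$, (A3) gives $\tau(F(g)-t)\le2\rho_\ell^2$. Now use $\tau\ge1/\kappa$. ∎

**Lemma B.4.** *Fix a chart, an anchor $a$ and $s\ge-1$. Define the concave function*
$$\varphi(g)=\min\{q_g(a,z):z\in[-1,1]^{k'},\ z_1\le s\}.$$

1. *If $g\in K$ and $\varphi(g)>0$, then $F(g)>s$.*
2. *There is $(z,\lambda)\in[-1,1]^{k'}\times\mathbb R$ with $z_1\le s$ and $h_g(a,z,\lambda)\le\max_{K_{\mathcal P}}\varphi$ for all $g\in\mathcal P$.*

*Proof.* Part 1 follows from (A2). For part 2, $q_g(a,z)$ is affine in $g$ and convex in $z$, on nonempty compact convex sets. The minimax theorem gives $z$ with $z_1\le s$ and $\max_{g\in K_{\mathcal P}}q_g(a,z)=\max_{K_{\mathcal P}}\varphi$. Linear programming duality then gives $\lambda_L,\lambda_U\ge0$ such that
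$$q_g(a,z)+\lambda_L(|g|-\alpha_L)+\lambda_U(\alpha_U-|g|)\le\max_{K_{\mathcal P}}\varphi\qquad(g\in\mathcal P).$$
Since $\alpha_L\le\alpha_U$, the left side is at least $h_g(a,z,\lambda_L-\lambda_U)$. ∎

**Lemma B.5.** *Each run in step 1 has a valid starting ellipsoid and succeeds within $O(m^3\log(mW/\sigma))$ calls.*

*Proof.* Here $a_Q=0$, $\rho_0^2=4k$ and $t_0>1$. Applying (2) to $g^+$ when $\lambda\ge0$, and to $g^-$ otherwise, gives $\sigma|\lambda|\le W+4k$. So the starting ball contains $S_{\mathcal P}(Q,t_0)$.

At any stage, apply Lemma B.4 with $a=0$ and $s=1$. Part 1 shows that $\varphi\le0$ on $K$. Part 2 then gives $x_0=(0,z,\lambda)$ with $h_g(x_0)\le0$ for all $g\in\mathcal P$.

On $[-1,1]^m$ we have $h_g+\frac14\|a\|^2\le W+2+k/4\le4kW$. By convexity,
$$(1-1/W)\,x_0+(1/W)[-1,1]^m\subseteq S_{\mathcal P}(Q,t_0).$$
Thus $\operatorname{vol}E\ge(2/W)^m$ always. By (4) there are $O(m^2\log(mW/\sigma))$ iterations, each with at most $2m$ calls. ∎

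The next lemma is what keeps the budget $J$ independent of the accuracy.

**Lemma B.6.** *Suppose the ellipsoid stored at $Q^\uparrow$ fits $(Q^\uparrow,t_{\ell-1})$. Let $t=t_{\ell-1}-i\Delta_\ell$ with $0\le i\le17$. If $\mathrm{Round}(Q,t)$ fails, then without further calls we can find $\hat g\in K_{\mathcal P}$ with $F(\hat g)>t-\Delta_\ell$.*

*Proof.* Put $s=t-\Delta_\ell$. If $s<-1$, any element of $K_{\mathcal P}$ works. Otherwise define $\varphi$ as in Lemma B.4, with anchor $a_Q$. We claim that $\max_{K_{\mathcal P}}\varphi>\rho_\ell^2/2$. Given the claim, solve this explicit concave maximization to accuracy $\rho_\ell^2/2$ and apply part 1 of that lemma.

Suppose the claim is false. Part 2 gives $x_0=(a_Q,z,\lambda)$ with $z_1\le t-\Delta_\ell$ and $h_g(x_0)\le\rho_\ell^2/2$ for all $g\in\mathcal P$. Write $S=S_{\mathcal G}(Q^\uparrow,t_{\ell-1})$. For $x\in S$, we check that $x'=\frac{17}{18}x_0+\frac1{18}x$ lies in $S_{\mathcal P}(Q,t)$.

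- Its anchor lies in $Q$, because $Q^\uparrow-a_Q\subseteq3(Q-a_Q)$.
- Its $z$-part lies in $[-1,1]^{k'}$ and has first coordinate at most $\frac{17}{18}(t-\Delta_\ell)+\frac1{18}(t+17\Delta_\ell)=t$.
- For $g\in\mathcal P$, the convex function $h_g+\frac14\|a-a_Q\|^2$ is at most $4\rho_\ell^2+\frac94\rho_\ell^2$ at $x$. At $x'$ it is therefore at most $(\frac{17}{36}+\frac{25}{72})\rho_\ell^2<\rho_\ell^2$.

So the final ellipsoid has volume at least $18^{-m}\operatorname{vol}S$. The initial one had volume at most $(2m^{3/2})^m\operatorname{vol}S$, so $J$ cuts leave at most $20^{-m}\operatorname{vol}S$. Since $\operatorname{vol}S>0$, this is a contradiction. ∎

*Proof of Proposition B.2.* We show by induction that the ellipsoid stored at each level-$\ell$ cell $Q$ fits $(Q,t_\ell)$, and that
$$t_\ell-4\Delta_\ell<F(\hat g_\ell)\le\mathrm{OPT}\le t_\ell-\Delta_\ell.\tag{5}$$
At level 0 this holds for any $\hat g_0\in K_{\mathcal P}$, by Lemma B.5 and $\Delta_0\ge8$.

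At level $\ell\ge1$, the hypothesis gives
$$t_{\ell-1}-16\Delta_\ell<\mathrm{OPT}\le t_{\ell-1}-4\Delta_\ell.$$
If every run in trial $i$ succeeds, Lemma B.3 gives $\mathrm{OPT}\le t_{\ell-1}-(i-1)\Delta_\ell$, so $i\le16$. Hence $i^*\le17$, and Lemma B.6 gives
$$F(\hat g_\ell)>t_{\ell-1}-(i^*+1)\Delta_\ell=t_\ell-4\Delta_\ell.$$
Comparing this with the upper bound on $\mathrm{OPT}$ shows that $i^*\ge4$. So trial $i^*-3$ exists and succeeded, and its ellipsoids fit. The success of trial $i^*-1$ gives $\mathrm{OPT}\le t_\ell-\Delta_\ell$. This proves (5), and with it the accuracy of the output.

Each cell of positive level costs at most $18\cdot2mJ=O(m^4)$ calls, so it remains to count the cells of one chart. Let $\omega_k\le(2\pi e/k)^{k/2}$ be the volume of the unit ball. If $\rho_\ell\le1$, the level-$\ell$ cells lie in the shell $\big|\|a\|-2\big|\le2\rho_\ell$, whose volume is at most $k\omega_k4^k\rho_\ell$. Each cell has volume $(2\rho_\ell/\sqrt k)^k$, so there are at most $k9^k\rho_\ell^{1-k}$ cells. Every cell has a child, so each of the $O(\log 2k)$ earlier levels has at most $k18^k$ cells.

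The last level has $\rho_\ell^2>\varepsilon/(32\kappa)$. For $k\ge2$ the geometric sum of these counts is at most $(C_0\kappa/\varepsilon)^{(k-1)/2}$. For $k=1$ there are $O(\log(2\kappa/\varepsilon))$ levels with $O(1)$ cells each. ∎

## C Proofs of the Upper Bounds

Both theorems reduce to constructing an anchor system. Rescale so that $L=R=1$, and put $\varepsilon=\nu/R$. Apply Proposition B.2 to $F$ and to $-F$, which is a notion of the same kind under $\theta\mapsto-\theta$. The output $\hat g$ with the larger disparity satisfies (1).

To reduce its support, consider nonnegative weights on the pool that sum to one and whose mixture $g$ satisfies $|g|=|\hat g|$ and $A_g\theta_{\hat g}=b_g$. For a smooth notion, replace the last condition by $\nabla\mathcal L_g(\theta_{\hat g})=0$. These are $k+2$ linear equations, and the weights of $\hat g$ satisfy them. A basic feasible solution uses at most $k+2$ groups and has the same size and fitted parameters.

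### C.1 Proof of Theorem 4.1

Use one chart, with $k'=k$ and
$$q_g(a,z)=\langle z-a,\ A_gz-b_g\rangle.$$

**(A1).** We have $|q_g|\le3\sqrt k(\sqrt k+1)\le6k$. The quadratic part of $q_g+\frac14\|a\|^2$ is
$$(z-a/2)^\top A_g(z-a/2)+\tfrac14a^\top(I-A_g)a,$$
which is nonnegative.

**(A2).** Take $z=\theta_g$.

**(A3).** Choose $\tau>0$ so that $a_g=\theta_g+\tau A_g^{-1}e_1$ has norm 2. Then $1\le\|a_g-\theta_g\|\le\tau\kappa$. With $v=z-\theta_g$ and $\delta=a-a_g$,
$$q_g(a,z)=v^\top A_gv-\delta^\top A_gv-\tau v_1\ \ge\ -\tfrac14\delta^\top A_g\delta-\tau v_1\ \ge\ \tau(F(g)-z_1)-\tfrac14\|\delta\|^2.$$

Proposition B.2 now applies with $N=1$, $W=6k$ and $m=2k+1$. For $k\ge2$, the factor $O(m^4)$ is absorbed into $C^{(k-1)/2}$. ∎

### C.2 Proof of Theorem 4.3

For a general loss, the function used above has the required convexity only locally. We therefore use several charts, and add a term that rules out groups whose fitted parameters lie far from the chart.

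After rescaling, $\mu\le1$. Put $D=4/\mu$ and $r=\min\{1/2,\ \mu/(2D\sqrt kM)\}$. Take one chart for each point $\theta^0$ in a finite $r$-net of the unit ball, and define
$$\psi_g(w)=r^{-1}\nabla\mathcal L_g(\theta^0+rw),\qquad w_g=(\theta_g-\theta^0)/r.$$
Then $\psi_g(w_g)=0$, $\mu I\preceq\psi_g'\preceq I$ and $\|\psi_g''\|\le Mr$. Write $z=(s,w/D,\xi)\in[-1,1]^{1+k+k}$ and set
$$q_g=\frac\mu2\Big\{\langle w-a,\psi_g(w)\rangle+\frac3r\Big[(\theta^0_1+rw_1-s)_++\langle\xi,\psi_g(0)\rangle+\|\xi\|\Big]\Big\}.$$

**(A1).** The square bracket is convex. On the domain, $\|w-a\|\le2D\sqrt k$, so $Mr\|w-a\|\le\mu$. The second derivative of $\langle w-a,\psi_g(w)\rangle$ in direction $(\dot a,\dot w)$ is therefore at least
$$2\mu\|\dot w\|^2-2\|\dot a\|\|\dot w\|-\mu\|\dot w\|^2\ge-\|\dot a\|^2/\mu.$$
Hence $q_g+\frac14\|a\|^2$ is convex. Also $\|\psi_g(w)\|\le D\sqrt k+2/r$, which bounds $|q_g|$ in terms of $k,\mu,M$.

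**(A2).** Take $s=F(g)$. If $\|w_g\|\le D$, then $w=w_g$ and $\xi=0$ give $q_g=0$. Otherwise $\|\psi_g(0)\|\ge\mu\|w_g\|>4$. In that case take $w=a$ and $\xi=-\psi_g(0)/\|\psi_g(0)\|$. The first term vanishes, and the square bracket is at most $3-4+1=0$.

**(A3).** Choose a chart with $\|w_g\|\le1$. Then $\|\psi_g(0)\|\le1$, so the terms involving $\xi$ have nonnegative sum. Let $A=\psi_g'(w_g)$, and choose $\tau>0$ so that $a_g=w_g+\tau A^{-1}e_1$ has norm 2. Since $1\le\|a_g-w_g\|\le3$, we have $\mu\le\tau\le3$.

Put $v=w-w_g$ and $\delta=a-a_g$. Taylor's theorem and $3Mr\le\mu$ give
$$\langle a_g-w_g,\psi_g(w)\rangle\le\tau v_1+\tfrac\mu2\|v\|^2.$$
Moreover $\langle v,\psi_g(w)\rangle\ge\mu\|v\|^2$ and $\|\psi_g(w)\|\le\|v\|$. Therefore
$$\langle w-a,\psi_g(w)\rangle\ge\frac\mu2\|v\|^2-\|\delta\|\|v\|-\tau v_1\ge\frac\tau r\big(F(g)-\theta^0_1-rw_1\big)-\frac{\|\delta\|^2}{2\mu}.$$
Adding the positive-part term and using $\tau\le3$ gives
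$$q_g\ge\frac{\mu\tau}{2r}\,(F(g)-s)-\frac14\|\delta\|^2.$$
Since $\mu\tau/(2r)\ge\mu^2$, this is (A3) with $\kappa=\mu^{-2}$.

All parameters of this anchor system are independent of $n$, $\nu$, $\sigma$ and $\mathcal G$, so Proposition B.2 completes the proof. ∎

## D Proofs of the Lower Bounds

**Lemma D.1.** *Let $\mathcal G_0$ be a finite nonempty class. Let $(g_v)_{v\in V}$ be groups with $(g_v+g_w)/2\in\operatorname{conv}\mathcal G_0$ whenever $v\ne w$. There are oracles for the classes $\mathcal G_0\cup\{g_v\}$ such that an algorithm making at most $T$ calls identifies a uniformly random $v$ with probability at most $(T+1)/|V|$.*

*Proof.* Fix an oracle for $\mathcal G_0$. Let the oracle for $\mathcal G_0\cup\{g_v\}$ give the same answer unless $g_v$ is strictly cheaper. For any cost vector this happens for at most one $v$, since otherwise a midpoint would be cheaper than every point of $\operatorname{conv}\mathcal G_0$.

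Fix the algorithm's random bits and run it against $\mathcal G_0$ for at most $T$ calls. For all but $T$ values of $v$, the run against $\mathcal G_0\cup\{g_v\}$ is identical. Its output is correct for at most one of those values. ∎

### D.1 Proof of Theorem 5.1

Put $d=k-1$, $\mu=9/\kappa\le1$, $\delta=17\sqrt{\nu/(\kappa R)}$ and $n_0=\lceil1/\delta\rceil$. Let
$$\Gamma=\{j/(n_0\sqrt d):\ j=-n_0,\dots,n_0\},$$
and let $V$ be a maximal subset of $\Gamma^d$ with pairwise distances at least $\delta$. Every $v\in V$ has $\|v\|\le1$.

Each point of $[-d^{-1/2},d^{-1/2}]^d$ is within $\delta/2$ of $\Gamma^d$, and hence within $3\delta/2$ of $V$. Comparing volumes,
$$|V|\ge\frac{(2/\sqrt d)^d}{\omega_d(3\delta/2)^d}\ge(10\delta^2)^{-d/2}\ge\Big(\frac{\kappa R}{3000\,\nu}\Big)^{d/2}.\tag{6}$$
We may assume $|V|\ge2$, as otherwise the claim is trivial.

**The dataset.** For each $j\in[d]$ and $u\in\Gamma$, include the two rows $X=\pm(u,e_j)$ with label 0. Add the two rows $X=\pm(\sqrt{2\mu},0)$, both with label $\sqrt{2\mu}\,R/2$. Then $n=O(k\sqrt{\kappa R/\nu})$. Also $\sum_iy_iX_i=0$, so $F_0=0$. The feature vectors are distinct, so if all features are declared protected, every set of rows is a subgroup.

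**The groups.** For $v,w\in V$, let $g_{v,w}$ consist of the row $+(\sqrt{2\mu},0)$ and the rows $+(v_j,e_j)$ and $-(w_j,e_j)$ for $j\in[d]$. Put $\mathcal G_0=\{g_{v,w}:v\ne w\}$ and $g_v=g_{v,v}$. Since $g_v+g_w=g_{v,w}+g_{w,v}$, Lemma D.1 applies.

**The fitted coefficient.** Given a mixture $g$, draw $g_{v,w}$ according to its weights, and let $U$ be $v$ or $w$ with equal probability. At $\theta=(t,\beta)$ the weighted squared loss is
$$\frac2n\Big[\mu(t-R/2)^2+\mathbb E\|tU+\beta\|^2\Big].$$
Write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. The minimizer has $\beta=-t\,\mathbb EU$ and
$$t=\mathrm{FID}(g)=\frac R2\cdot\frac{\mu}{\mu+\operatorname{Var}U}.\tag{7}$$

**Regularity.** By (7), $\|\theta_g\|\le R$. Since $\|U\|\le1$, we have $\|\theta\|^2\le3t^2+2\|tU+\beta\|^2$ and $\|tU+\beta\|^2\le2\|\theta\|^2$ for every $\theta=(t,\beta)$. Hence
$$\tfrac\mu3\|\theta\|^2\le\mu t^2+\mathbb E\|tU+\beta\|^2\le3\|\theta\|^2.$$
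So $(L/\kappa)I\preceq A_g\preceq LI$ with $L=6/n$, and $\|b_g\|=\|A_g\theta_g\|\le LR$.

**Identifying the hidden group.** In the class $\mathcal G_0\cup\{g_v\}$ the optimum is $R/2$, attained at $g_v$. By (7) and $\nu\le R/4$, any mixture satisfying (1) has
$$\operatorname{Var}U\le4\mu\nu/R=36\nu/(\kappa R)<\delta^2/8.$$
If the mixture puts weight $\pi$ on $\mathcal G_0$, the law of total variance gives $\operatorname{Var}U\ge\pi\delta^2/4$. Thus $\pi<1/2$, and rounding the mixture coordinatewise recovers $g_v$. Lemma D.1 gives $T\ge|V|/2-1$, and (6) finishes the proof. ∎

With $\kappa=9$ and $R=1$, these losses multiplied by $n$ satisfy Definition 3.4 with absolute constants. So the exponent in Theorem 4.3 is also optimal for $k\ge2$.

### D.2 Proof of Proposition 5.2

Let $m$ be even, $n=4m$ and $\gamma=1/4$. Index the rows by $(i,s,y)\in[m]\times\{\pm1\}^2$, with regressors $X=(1,s)$ and label $y$. The protected attribute is a row identifier and is not a regressor. Again $F_0=0$.

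For $u\in\{\pm1\}^m$ with mean $\bar u$, let $g_u$ consist of the rows $(i,u_i,1)$. Then
$$A_{g_u}=\frac14\begin{pmatrix}2&\bar u\\ \bar u&2\end{pmatrix},\qquad b_{g_u}=\frac14\begin{pmatrix}1\\ \bar u\end{pmatrix},\qquad \mathrm{FID}(g_u)=\frac{2-\bar u^2}{4-\bar u^2}.$$
Mixtures have the same form with $\bar u\in[-1,1]$, so the notion is $(3,1)$-regular.

Let $V$ be a maximal set of sign vectors with mean zero and pairwise Hamming distances at least $m/4$. At least $2^m/(m+1)$ sign vectors have mean zero. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. So $|V|\ge e^{m/8}/(m+1)$.

Let $\mathcal G_0=\{g_u:|\bar u|\ge1/4\}$. For distinct $v,w\in V$, the coordinatewise maximum $v\vee w$ has mean at least $1/4$, and the minimum $v\wedge w$ has mean at most $-1/4$. Since $g_v+g_w=g_{v\vee w}+g_{v\wedge w}$, Lemma D.1 applies.

Each $g_v$ has disparity $1/2$, while every member of $\mathcal G_0$ has disparity at most $1/2-1/126$. A distribution whose expected disparity is within $1/300$ of optimal therefore puts more than half its weight on $g_v$, and so identifies $v$. Hence $T\ge|V|/2-1=2^{\Omega(n)}$. ∎
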